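# Sharp Regularization Thresholds for Global Convergence of Non-negative Latent Factor Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The single latent factor-dependent, non-negative and multiplicative update (SLF-NMU) algorithm trains a non-negative latent factor (NLF) model on the known entries of a matrix. Its existing analysis stops at Karush-Kuhn-Tucker (KKT) points. This paper determines how large the regularization constant must be for global optimality to be guaranteed on every pattern of known entries. For latent dimension $d=1$ and entries in $[0,\beta]$, the threshold is $\beta/2$. For every fixed $d\ge2$ and entries in $[\alpha,\beta]$ with $0<\alpha<\beta$, it is an explicit function that equals $\beta-\alpha$ when $\beta\ge2\alpha$. We prove that a) at or above the threshold, alternating SLF-NMU from a specified constant start has an optimality gap of $O(1/t)$ per known entry, regardless of the size and the pattern of the matrix; and b) below it, estimating the optimum within some constant per known entry is NP-hard, and on some matrix SLF-NMU misses the optimum from an open set of starts.

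***Index Terms*—**Non-negative Latent Factor Analysis, Multiplicative Update, High-Dimensional and Sparse Matrix, Global Convergence, Regularization, Hardness of Approximation

## I. Introduction

A high-dimensional and sparse (HiDS) matrix, such as a table of user ratings, has few known entries, and they may be spread very unevenly. An NLF model [1], [2] fits these entries with non-negative latent factors (LFs). It charges its $L_2$ penalty once per known entry, so each row is regularized in proportion to its degree. The same weighting is used in alternating least squares [3] and is related to the weighted trace norm [4].

Liu, Luo and Wang [1] analyze SLF-NMU, a variant of the Lee-Seung update [5] for this model. They state that it converges to a KKT point whatever the sparsity and imbalance of the data, and they leave open whether that point is a global optimum. They also observe that the regularization constant $\lambda$ strongly affects the outcome. This paper asks for which $\lambda$ their pattern-independent statement can be improved to global optimality.

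Earlier work does not locate this boundary. General results on multiplicative updates concern stationarity [6]. The rank-one analyses of alternating minimization in [7], [8] assume exactly rank-one data, and their rates depend on the pattern. Algorithms for regularized weighted approximation [9] rely on structure in the weight matrix. On the negative side, Gillis and Glineur [10] prove that unregularized rank-one approximation with missing data is NP-hard at additive accuracy $2^{-12}(|M||N|)^{-7}$, where $M$ and $N$ are the row and column sets. Further hardness results and spurious minima appear in [11], [12]. To our knowledge, no matching upper and lower bounds in $\lambda$ were known.

The contributions of this paper are:

a) The exact threshold $\beta/2$ for $d=1$ and entries in $[0,\beta]$ (Theorems 1 and 3);

b) The exact threshold for every fixed $d\ge2$ and entries in $[\alpha,\beta]$ (Theorems 2 and 4); and

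c) An $O(1/t)$ rate from a constant start that holds on every pattern, including at the thresholds themselves. For a fixed accuracy per entry, SLF-NMU thus takes time linear in the number of known entries on one side of the threshold. On the other side no polynomial-time algorithm reaches every fixed accuracy, unless P = NP.

Section II gives the preliminaries. Section III proves convergence at or above the thresholds, and Section IV proves the lower bounds. Section V discusses the results, and Section VI concludes.

## II. Preliminaries

### A. Problem Formulation

Let $\Lambda\subseteq M\times N$ be the positions of the known entries $y_{m,n}\ge0$. We view $\Lambda$ as a bipartite graph with neighborhoods $\Lambda(m)$ and $\Lambda(n)$. Every row and column is assumed to have a positive known entry, which keeps the updates well defined. A sum without a subscript runs over $\Lambda$, and we drop the indices $m,n$ inside it.

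Let $a_m,x_n\in\mathbb R_+^d$ be the rows of the LF matrices $A,X$. For $\lambda>0$, the NLF objective is

$$F_d(A,X)=\frac12\sum\Big((y-\langle a,x\rangle)^2+\lambda\|a\|^2+\lambda\|x\|^2\Big).\tag{1}$$

Its minimum is denoted by $F_d^*$. Separate constants $\lambda_A,\lambda_X$ reduce to $\lambda=\sqrt{\lambda_A\lambda_X}$ by rescaling $A$ and $X$ inversely.

### B. The SLF-NMU Algorithm

With $\hat y_{m,n}=\langle a_m,x_n\rangle$, the update is

$$a_{m,k}\leftarrow a_{m,k}\frac{P_{m,k}}{Q_{m,k}},\qquad P_{m,k}=\sum_{n\in\Lambda(m)}y_{m,n}x_{n,k},\qquad Q_{m,k}=\sum_{n\in\Lambda(m)}\big(\hat y_{m,n}x_{n,k}+\lambda a_{m,k}\big).\tag{2}$$

Throughout, an iteration consists of two half-steps. It applies (2) to all of $A$, and then the symmetric rule to all of $X$ using the new $A$. Positive LFs stay positive. We write $F^{(t)}$ for the objective after $t$ iterations.

For $d=1$, rule (2) is exact minimization over $a_m$:

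$$a_m\leftarrow T_m(x)=\frac{\sum_{n\in\Lambda(m)}y_{m,n}x_n}{D_m(x)},\qquad D_m(x)=\sum_{n\in\Lambda(m)}(x_n^2+\lambda).\tag{3}$$

Hence $T_m(x)$ is a weighted mean of the numbers $y_{m,n}\varphi(x_n)$, where

$$\varphi(x)=\frac{x}{x^2+\lambda}\le\frac1{2\sqrt\lambda}.$$

Multiplying the data and $\lambda$ by $c$, and the LFs by $\sqrt c$, commutes with (2) and multiplies (1) by $c^2$. We use this to normalize $\lambda$ or $\alpha$ to one.

### C. The Thresholds

Let $\mu_0\approx0.4656$ solve $\mu(1+\mu)^2=1$, and define

$$\kappa(\mu)=\begin{cases}\dfrac1{1+\mu}+\mu(1+\mu),&0<\mu\le\mu_0,\\[2mm] 2\sqrt\mu,&\mu_0\le\mu\le1,\\[1mm] 1+\mu,&\mu\ge1.\end{cases}\tag{4}$$

This function is continuous and increases from $1$ to $\infty$. For $0<\alpha<\beta$, put

$$\lambda_c(\alpha,\beta)=\alpha\,\kappa^{-1}(\beta/\alpha).$$

Thus $\lambda_c=\beta-\alpha$ if $\beta\ge2\alpha$, and $\lambda_c=\beta^2/(4\alpha)$ if $2\sqrt{\mu_0}\,\alpha\le\beta\le2\alpha$. We also put $L=\max\{\beta,\lambda\}$.

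## III. Convergence Analysis at or Above the Thresholds

***Theorem* 1.** Let $d=1$, let the known entries lie in $[0,\beta]$, and let $\lambda\ge\beta/2$. From every positive start, SLF-NMU converges to a global minimizer of (1). If the initial $x_n$ lie in $[\delta,\sqrt\lambda]$ with $\delta>0$, then

$$\frac{F^{(t)}-F_1^*}{|\Lambda|}\le\frac{L^2\big(2+\log(\sqrt\lambda/\delta)\big)}{t}.$$

***Theorem* 2.** Let $d\ge1$, let the known entries lie in $[\alpha,\beta]$ with $0<\alpha<\beta$, and let $\lambda\ge\lambda_c(\alpha,\beta)$.

a) If all LFs start at $\sqrt{\alpha/d}$, then $F^{(t)}-F_d^*\le2L^2|\Lambda|/t$. Moreover, some optimal model has rank at most one and predicts no value above $\alpha$.

b) If also $\lambda\ge\mu_0\alpha$, which is automatic when $\beta\ge1.37\alpha$, then SLF-NMU converges to a global minimizer from every positive start.

### A. An Identity for the Learning Objective

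We compare a model with a positive one-dimensional model $(b,z)$. Put

$$u_m=\frac{a_m}{b_m},\qquad v_n=\frac{x_n}{z_n},\qquad \gamma_m=D_m(z)\Big(1-\frac{T_m(z)}{b_m}\Big),$$

and define $\gamma_n$ symmetrically. The $\gamma$'s all vanish exactly when $(b,z)$ is stationary.

***Lemma* 1.** For every $d$, $A$ and $X$,

$$\begin{aligned}2F_d(A,X)-2F_1(b,z)={}&\sum\Big((\langle a,x\rangle-bz)^2+(y-bz)\,bz\,\|u-v\|^2\Big)\\&+\sum_m\gamma_m(\|a_m\|^2-b_m^2)+\sum_n\gamma_n(\|x_n\|^2-z_n^2).\end{aligned}\tag{5}$$

***Proof of Lemma* 1.** By definition,

$$\lambda|\Lambda(m)|b_m^2=\gamma_mb_m^2+\sum_{n\in\Lambda(m)}(y-bz)bz.$$

Multiply by $\|u_m\|^2-1$, sum over $m$, and do the same for the columns. Then add, for every known entry,

$$(y-\langle a,x\rangle)^2-(y-bz)^2=(\langle a,x\rangle-bz)^2-2(y-bz)bz(\langle u,v\rangle-1).\qquad■$$

In particular, a positive stationary $(b,z)$ with non-negative residuals $y-bz$ is optimal in every dimension. This consequence is an instance of the usual optimality certificate for factorized trace-norm problems; see [13].

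### B. A Rate That Does Not Depend on the Pattern

***Proposition* 1.** Let $d=1$ and let the known entries lie in $[0,\beta]$. Let $I=[l,h]\subset[0,\infty)$, with $h>0$, satisfy $y\varphi(x)\in I$ for all known $y$ and all $x\in I$. Assume that either

- (A) $\beta\le2\lambda$ and $h^2=\lambda$, or
- (B) every known entry is at least $h^2$.

Let $F_I$ be the minimum of $F_1$ over $I^{M\cup N}$. If the initial $x_n$ lie in $I$ and are at least $\delta>0$, then

$$F^{(t)}-F_I\le L^2|\Lambda|\big(2+\log(h/\delta)\big)/t.$$

By (3), the iterates stay in $I$. The proof has three steps. It telescopes an entropy-like potential, in the spirit of Csiszár and Tusnády [14].

**1) A positive reference point.**

For $0<\epsilon<h$, let $(b,z)$ minimize $F_1$ over $[\max\{l,\epsilon\},h]^{M\cup N}$. Then $F_1(b,z)\to F_I$ as $\epsilon\to0$. Since $T_m(z)\in I$, we have $b_m=\max\{\epsilon,T_m(z)\}$. So $0\le\gamma_m\le D_m(z)$, and $\gamma_m=0$ unless $b_m=\epsilon$. The same holds for the columns, and therefore

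$$\sum_m\gamma_mb_m^2+\sum_n\gamma_nz_n^2=O(\epsilon^2).\tag{6}$$

Constants in $O(\epsilon^2)$ may depend on the instance, but not on $\epsilon$ or on the iterates.

For a positive $(a,x)$, write

$$\xi_m=a_m^2-b_m^2,\qquad\eta_n=x_n^2-z_n^2,\qquad q=ybz,\qquad\omega=\frac1{\max\{1,u\}\max\{1,v\}}.$$

With $\bar a=\max\{a,b\}$ and $\bar x=\max\{x,z\}$, we have

$$\xi\eta=(ax-bz)^2-(az-bx)^2,\qquad \omega q(u-v)^2=\frac{y(az-bx)^2}{\bar a\bar x}.\tag{7}$$

Thus (5) becomes

$$2F_1(a,x)-2F_1(b,z)=\sum\xi\eta+\sum q(u-v)^2+\sum_m\gamma_m\xi_m+\sum_n\gamma_n\eta_n.\tag{8}$$

**2) Controlling the cross term $\sum\xi\eta$.**

***Lemma* 2.** Let $a,b,x,z\in(0,1]$ and $y\in[0,2]$. Put $\rho_1=x/a$ if $a>b$, and $\rho_1=z/b$ otherwise. Put $\rho_2=a/x$ if $x>z$, and $\rho_2=b/z$ otherwise. Then

$$\xi\eta+\frac{\xi^2}2(1-y\rho_1)+\frac{\eta^2}2(1-y\rho_2)\ge-\frac{y(az-bx)^2}{\bar a\bar x}.\tag{9}$$

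***Proof of Lemma* 2.** Let $\rho=\bar x/\bar a$. Then $\rho_1\le\rho$ and $\rho_2\le1/\rho$, so the left side of (9) is at least

$$\frac{(\xi+\eta)^2}2-\frac y2\Big(\rho\xi^2+\frac{\eta^2}\rho\Big)=\frac{(\xi+\eta)^2}2\Big(1-\frac{y}{\rho+1/\rho}\Big)-\frac{y(\bar x^2\xi-\bar a^2\eta)^2}{2\bar a\bar x(\bar a^2+\bar x^2)}.$$

The first term on the right is non-negative because $y\le2$. For the second, we claim that

$$|\bar x^2\xi-\bar a^2\eta|\le2\bar a\bar x\,|az-bx|.$$

If $(\bar a,\bar x)$ equals $(a,x)$ or $(b,z)$, the left side is $|az-bx|(az+bx)$, and the claim follows. If $(\bar a,\bar x)=(a,z)$, then

$$0\le\bar x^2\xi-\bar a^2\eta=2a^2z^2-b^2z^2-a^2x^2\le2az(az-bx).$$

The case $(b,x)$ is symmetric. Since $\bar a^2+\bar x^2\ge2\bar a\bar x$, the subtracted term is at most $y(az-bx)^2$. As $\bar a\bar x\le1$, this gives (9). ■

***Lemma* 3.** Under the assumptions of Proposition 1, let $x\in I^N$ be positive, $a=T(x)$ and $x^+=T(a)$. Then

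$$\sum\xi\eta+\sum\omega q(u-v)^2\ge-\tfrac94\big(F_1(a,x)-F_1(a,x^+)\big)-O(\epsilon^2).\tag{10}$$

***Proof of Lemma* 3.** Note that

$$F_1(a,x)-F_1(a,x^+)=\frac12\sum_nD_n(a)(x_n-x_n^+)^2\ge0.$$

In case (B) we have $y\ge\bar a\bar x$, so (10) follows from (7).

In case (A), normalize $\lambda=1$ and sum (9) over $\Lambda$. It remains to bound from above the row terms $\frac12\xi_m^2\sum_{n\in\Lambda(m)}(1-y\rho_1)$ and the corresponding column terms.

- For a row with $a_m>b_m$, the inner sum is $|\Lambda(m)|-D_m(x)\le0$, because $a=T(x)$.
- For a row with $a_m\le b_m$, the inner sum is $|\Lambda(m)|-D_m(z)+\gamma_m\le\gamma_m$, and $\xi_m^2\le b_m^2$. By (6), these rows contribute at most $O(\epsilon^2)$. So do the columns with $x_n\le z_n$.

Finally, take a column with $x_n>z_n$, and put $D=D_n(a)$ and $r=x_n^+/x_n$. Its inner sum is $|\Lambda(n)|-rD$. By (3), $x_n^+$ is at most twice the mean of the neighboring $a_m$. By Cauchy-Schwarz, $D\ge|\Lambda(n)|(1+(x_n^+)^2/4)$. As $x_n^+\le1$, this yields $|\Lambda(n)|\le D(1-r^2x_n^2/5)$. Moreover,

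$$x_n^2\Big(1-r-\frac{r^2x_n^2}5\Big)=x_n^2(1-r)^2+rx_n^2(1-r)-\frac{r^2x_n^4}5\le(1-r)^2+\frac54(1-r)^2.$$

Since $\eta_n^2\le x_n^4$, the column contributes at most $\frac98D(x_n-x_n^+)^2$. Summing proves (10). ■

**3) A potential that pays for the optimality gap.**

***Proof of Proposition* 1.** Let $W_m=\sum_{n\in\Lambda(m)}q_{m,n}=b_m^2(D_m(z)-\gamma_m)$, and define

$$\Psi(a)=\sum_m\Big(W_m\Big(\frac{u_m^2-1}2-\log u_m\Big)+\frac{\gamma_ma_m^2}2\Big)\ge0.$$

Define $\Psi(x)$ symmetrically. With $\psi(r)=r-1-\log r$,

$$\frac{v^2-u^2}2-\log\frac vu=\frac{(u-v)^2}2+\psi\Big(\frac vu\Big)+(u^2-1)\Big(\frac vu-1\Big).$$

If $a=T(x)$, then $\sum_{n\in\Lambda(m)}qv/u=b_m^2D_m(x)$. Hence

$$\sum q(u^2-1)\Big(\frac vu-1\Big)=\sum_m\xi_m\big(D_m(x)-D_m(z)+\gamma_m\big)=\sum\xi\eta+\sum_m\gamma_m\xi_m.$$

Put $G=\sum_m\gamma_ma_m^2+\sum_n\gamma_nx_n^2\ge0$. The last two displays give

$$\Psi(x)-\Psi(a)=\sum\xi\eta+\sum q\Big(\frac{(u-v)^2}2+\psi\Big(\frac vu\Big)\Big)+\frac G2-\sum_m\gamma_mb_m^2.\tag{11}$$

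We use the elementary bound $\psi(r)\ge3(r-1)^2/(2(2r+1))$. The difference of its two sides vanishes at $r=1$ and has derivative $(r-1)^3/(r(2r+1)^2)$. Since $u(u+2v)\le\omega^{-2}+2\omega^{-1}$, we obtain

$$\begin{aligned}\frac{(u-v)^2}2+3\psi\Big(\frac vu\Big)&\ge\Big(\frac12+\frac{9\omega^2}{2(1+2\omega)}\Big)(u-v)^2\\&=\Big(2\omega+\frac{(1-\omega)^2}{2(1+2\omega)}\Big)(u-v)^2.\end{aligned}$$

Subtract (8) from three times (11). By (6) and the last display, the result is at least twice the left side of (10), minus $O(\epsilon^2)$. Lemma 3 then yields

$$F_1(a,x)-F_1(b,z)\le\tfrac32\big(\Psi(x)-\Psi(a)\big)+\tfrac94\big(F_1(a,x)-F_1(a,x^+)\big)+O(\epsilon^2).\tag{12}$$

The same inequality holds with rows and columns exchanged, so the right side telescopes over half-steps. Since $h^2\le L$, the initial vector $x^{(0)}$ satisfies

$$\Psi(x^{(0)})\le|\Lambda|\Big(\frac{(h^2+\lambda)h^2}2+\beta h^2\log\frac h\delta\Big)\le L^2|\Lambda|\Big(1+\log\frac h\delta\Big).$$

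After the first half-step, the objective is at most $F_1(0,x^{(0)})\le L^2|\Lambda|$. Sum (12) over $2t$ half-steps, use that the objective is non-increasing, and let $\epsilon\to0$. This gives

$$2t\,(F^{(t)}-F_I)\le L^2|\Lambda|\Big(\frac{15}4+\frac32\log\frac h\delta\Big).\qquad■$$

### C. Convergence to a Global Minimizer

The argument in [1] infers convergence of the LFs from vanishing steps, which is not sufficient. We therefore include a proof. It is a routine use of the Łojasiewicz method [15].

***Lemma* 4.** For every $d$ and every positive start, no half-step increases (1), and the LFs converge to a KKT point.

***Proof of Lemma* 4.** The Hessian $H$ of (1) in $a_m$ is entrywise non-negative and satisfies $Ha_m=Q_m$. Hence $H\preceq\operatorname{diag}(Q_{m,k}/a_{m,k})$, as in [5]. The partial derivatives are $g=Q-P$. So updating $A$ lowers (1) by at least

$$\frac12\sum_{m,k}\frac{Q_{m,k}}{a_{m,k}}(\Delta a_{m,k})^2=\frac12\sum_{m,k}\frac{a_{m,k}}{Q_{m,k}}g_{m,k}^2,$$

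and similarly for $X$. Thus the iterates $Z_t=(A,X)$ are bounded. Also $Q_{m,k}/a_{m,k}\ge\lambda$, and updating $A$ changes the gradient in $X$ by $O(\|\Delta A\|)$.

Let $f$ be the polynomial obtained by writing (1) in the square roots of the LFs, and put $e_t=F^{(t)}-\lim F^{(t)}$. The preceding facts give $c>0$ with

$$e_t-e_{t+1}\ge c\max\big\{\|Z_{t+1}-Z_t\|^2,\ \|\nabla f(\sqrt{Z_t})\|^2\big\}.$$

If some $e_t=0$, the sequence stops. Otherwise the Łojasiewicz inequality on a compact set gives $\|\nabla f(\sqrt{Z_t})\|\ge c'e_t^\theta$ for large $t$, with $c'>0$ and $0<\theta<1$. By concavity,

$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)cc'\|Z_{t+1}-Z_t\|.$$

Hence $Z_t$ converges. In the limit $\nabla f=0$, which is complementary slackness. If some limiting partial derivative of (1) were negative, its LF would eventually increase and have a positive limit. This contradicts complementary slackness. ■

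***Proof of Theorem* 1.** Every value of $T$ lies in $I=[0,\sqrt\lambda]$, since $\beta/(2\sqrt\lambda)\le\sqrt\lambda$. Global minimizers are fixed by $T$, so $F_I=F_1^*$. Proposition 1(A) gives the rate. Every positive start enters $I$ after one iteration, and Lemma 4 completes the proof. ■

***Proof of Theorem* 2.** Normalize $\alpha=1$, so that $\beta\le\kappa(\lambda)$.

a) We first find an interval $I=[l,1]$ that is invariant under $x\mapsto y\varphi(x)$ for all $y\in[1,\beta]$.

- If $\lambda\ge1$, take $l=0$. Here $\varphi$ increases on $I$, and $\beta\varphi(1)\le1$.
- If $\mu_0\le\lambda\le1$, take $l=0$. Here $\beta\varphi\le\beta/(2\sqrt\lambda)\le1$.
- If $\lambda<\mu_0$, take $l=1/(1+\lambda)>\sqrt\lambda$. Here $\varphi$ decreases on $I$, $\varphi(1)=l$, and $\beta\varphi(l)=\beta/\kappa(\lambda)\le1$.

The reference point of Section III-B has $bz\le1\le y$ and non-negative $\gamma$'s. By (5) and (6), $F_d^*\ge F_1(b,z)-O(\epsilon^2)$. Hence $F_d^*=F_I$, which proves the claim on the optimal model.

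From the constant start, the $d$ columns of $A$ remain equal, as do those of $X$. After multiplication by $\sqrt d$ they follow (3), with the same objective values. Proposition 1(B) with $\delta=h=1$ gives the rate.

b) Connected components evolve independently, so let $\Lambda$ be connected. Consider the limit from Lemma 4, and write $p=\langle a,x\rangle$ and $r=y-p$. Complementary slackness gives

$$\lambda\|a_m\|^2=\frac1{|\Lambda(m)|}\sum_{n\in\Lambda(m)}rp,\tag{13}$$

and likewise for the columns. Let $S$ be the largest squared norm of any $a_m$ or $x_n$, so that $p\le S$. We claim that $S\le1$ and that every $rp\le\lambda$.

If $\mu_0\le\lambda\le1$, then $rp\le\beta^2/4\le\lambda$, and (13) gives $S\le1$. If $\lambda\ge1$, then $rp\le(1+\lambda-p)p$, so $S\le(1+\lambda)^2/(4\lambda)\le(1+\lambda)/2$. The parabola increases up to $(1+\lambda)/2$, so $\lambda S\le(1+\lambda-S)S$. Again $S\le1$ and $rp\le\lambda$.

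Thus $r\ge0$. If some $r=0$, then $p=1$ and $\|a_m\|=1$, whereas the mean in (13) is below $\lambda$. Hence all $r>0$. The KKT inequality

$$\lambda|\Lambda(m)|a_{m,k}\ge\sum_{n\in\Lambda(m)}r\,x_{n,k}$$

and its counterpart for $X$ now show that each column of the stacked matrix $(A;X)$ is zero or positive. In both cases these inequalities are equalities.

Suppose that some column $(b,z)$ is positive. For any column $(a',x')$, the equalities give

$$\sum rbz\Big(\frac{a'}b-\frac{x'}z\Big)^2=\lambda\sum(a'^2+x'^2)-2\sum ra'x'=0.$$

So all columns are proportional. The limit is then a one-dimensional stationary model with positive residuals, and it is optimal by Lemma 1.

Suppose instead that the limit is zero. Let $\sigma$ be the largest singular value of the matrix with entries $y_{m,n}/\sqrt{|\Lambda(m)||\Lambda(n)|}$ on $\Lambda$ and zeros elsewhere. If $\sigma\le\lambda$, then $2\sum y\langle a,x\rangle\le\lambda\sum(\|a\|^2+\|x\|^2)$, so zero is optimal.

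If $\sigma>\lambda$, the Perron-Frobenius theorem gives positive $b,z$ with $\sum_{n\in\Lambda(m)}yz=\sigma|\Lambda(m)|b_m$, and symmetrically for the columns. From some time on, $\hat y\le\theta y$ on $\Lambda$, where $\theta=1-\lambda/\sigma$. The updated value of $a_{m,k}$ is then at least

$$\frac{a_{m,k}P_{m,k}}{\theta P_{m,k}+\lambda|\Lambda(m)|a_{m,k}}.$$

This expression increases in $a_{m,k}$ and $P_{m,k}$. Therefore bounds $a_{m,k}\ge cb_m$ and $x_{n,k}\ge cz_n$, which hold at that time for some $c>0$, are preserved forever. This contradicts convergence to zero. ■

## IV. Lower Bounds Below the Thresholds

In this section $d$ and the rational parameters $\alpha,\beta,\lambda$ are fixed.

***Definition* 1.** The NLF model is *hard* on a set of entry values if both of the following hold for matrices whose known entries lie in that set.

a) For some constant $c>0$, estimating $F_d^*$ within $c|\Lambda|$ is NP-hard, even when $|\Lambda|=O(|M|+|N|)$.

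b) On some matrix, $\lim F^{(t)}>F_d^*$ for a non-empty open set of positive starts.

***Theorem* 3.** If $d=1$ and $0<\lambda<\beta/2$, the NLF model is hard on $\{0,\beta\}$.

***Theorem* 4.** If $d\ge2$, $0<\alpha<\beta$ and $0<\lambda<\lambda_c(\alpha,\beta)$, the NLF model is hard on $[\alpha,\beta]$.

Let $\chi_j(\mathcal G)$ be the least number of monochromatic edges in a $j$-coloring of a graph $\mathcal G=(V,E)$. We use the inapproximability of Max-$j$-Cut [16]: for every fixed $j\ge2$, there is $c_j>0$ such that estimating $\chi_j(\mathcal G)$ within $c_j|E|$ is NP-hard. Penalty reductions appear in [10]. Our geometric gadgets are in the tradition of [17], [18].

### A. Gadgets and Traps

A *gadget* is a fixed instance with designated nodes, called terminals, no two of which are adjacent. Its *penalty* $g(\zeta)$ is its least objective when the terminals equal $\zeta$, minus its optimal value. In all our uses, $g$ is continuous and non-negative on a closed domain $\mathcal D$, and has compact sublevel sets. Let $\mathcal S$ be its zero set. Attaching $K$ copies of a gadget to the same terminals adds $Kg$ plus a constant to the objective, once the other nodes are minimized out.

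We call a tuple of terminals a *variable*, and join variables by *links*. Each link has a continuous non-negative cost, taken from a fixed finite list. Let $f$ be the total cost of the links, and assume that every variable has a link. Put

$$f_K=f+K\sum_i\deg(i)\,g(\zeta_i).$$

Let $f|_{\mathcal S}$ denote $f$ with all variables restricted to $\mathcal S$.

A *trap* for an objective $f$ is a continuous function $\varrho$ such that

$$\inf f<\inf_{\varrho\le1}f<\inf_{\varrho=1}f,$$

where $\inf\emptyset=\infty$. A strict local minimizer that is not global gives a trap: take a large multiple of the distance to it.

***Lemma* 5.**

a) For every $\tau>0$ there is $K$, independent of the network of links, such that

$$\min f|_{\mathcal S}-\tau\cdot\#\text{links}\le\min f_K\le\min f|_{\mathcal S}.$$

b) If a continuous $\varrho$, defined for variables in $\mathcal D$, is a trap for $f|_{\mathcal S}$, then it is a trap for $f_K$ for all large $K$.

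c) If (1) has a trap, then Definition 1(b) holds.

***Proof of Lemma* 5.** a) The upper bound is immediate. Choose $\rho>0$ so that moving the two arguments of a link by at most $\rho$ from $\mathcal S$ changes its cost by at most $\tau$. Choose $K$ so that, at distance greater than $\rho$ from $\mathcal S$, $Kg$ exceeds every link cost on $\mathcal S\times\mathcal S$. Round each variable to a nearest point of $\mathcal S$. For each link, either its cost rises by at most $\tau$, or its share of the penalties pays for its whole new cost.

b) On any closed set, $\inf f_K$ tends to the infimum of $f|_{\mathcal S}$ on that set as $K\to\infty$. Indeed, near-minimizers with bounded values have $g\to0$, so they have a limit point with all variables in $\mathcal S$. Apply this to the three sets in the definition of a trap.

c) The set $\{\varrho<1,\ F_d<\inf_{\varrho=1}F_d\}$ is non-empty and relatively open, so it contains an open set of positive starts. Along the segment traversed by a half-step, (1) is convex and ends no higher than it begins. The run therefore never reaches $\varrho=1$, and its objective stays at least $\inf_{\varrho\le1}F_d>F_d^*$. ■

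### B. Dimension One

***Proof of Theorem* 3.** Put $\sigma=\beta-2\lambda>0$. The gadget is the fully known $2\times2$ matrix $\operatorname{diag}(\beta,\beta)$. For $a,x\in\mathbb R_+^2$, its objective is a constant plus

$$\beta\big(\|a\|\|x\|-\langle a,x\rangle\big)+\lambda\big(\|a\|-\|x\|\big)^2+\tfrac12\big(\|a\|\|x\|-\sigma\big)^2.$$

Take as terminals either the two rows or the two columns. In both cases

$$\mathcal S=\big\{\big(\sqrt{\sigma\theta},\sqrt{\sigma(1-\theta)}\big):0\le\theta\le1\big\}.$$

We read $\theta$ as the probability that a random bit equals one.

A link joins a row variable to a column variable by two known zeros. Zeros at positions $(1,1),(2,2)$ form an *inequality link*, whose cost on $\mathcal S\times\mathcal S$ is

$$\lambda\sigma+\frac{\sigma^2}2\big(\theta\theta'+(1-\theta)(1-\theta')\big).$$

Zeros at $(1,2),(2,1)$ form an *equality link*. In both cases the cost is $\lambda\sigma$ plus $\sigma^2/2$ times the probability that two independent bits violate the link. So $f|_{\mathcal S}$ is multilinear, and it is minimized at deterministic bits.

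Given $\mathcal G$ without isolated vertices, use a row variable for each vertex and a column variable for each edge. Join each edge variable to one endpoint by an equality link and to the other by an inequality link. The least number of violated links is $\chi_2(\mathcal G)$. By Lemma 5(a), the resulting matrix satisfies

$$\Big|F_1^*-C|E|-\frac{\sigma^2}2\chi_2(\mathcal G)\Big|\le2\tau|E|,$$

where $C$ does not depend on $\mathcal G$. Each of $|\Lambda|$, $|M|$ and $|N|$ is $\Theta(|E|)$. A small $\tau$ gives Definition 1(a).

For part (b), take two 4-cycles of alternating row and column variables, and join them by one more link. Let all nine links be equality links. Set the bits to $0$ on one cycle and to $1$ on the other. Each variable has two satisfied links and at most one violated link, so all inward partial derivatives are positive. This is a strict local minimizer of $f|_{\mathcal S}$ that is not global. Lemma 5(b) and (c) complete the proof. ■

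### C. Higher Dimensions

Let $\mathbb S$ be the set of non-negative unit vectors in $\mathbb R^d$. The proof of Theorem 4 has two steps. The first builds a gadget whose terminals have an arbitrary direction in $\mathbb S$ and a norm above $\sqrt\alpha$. The second encodes colorings in these directions.

**1) Imbalanced degrees amplify the LFs.**

***Lemma* 6.** If $0<\lambda<\lambda_c(\alpha,\beta)$, there are $J\ge1$ and $y_1,\dots,y_J\in[\alpha,\beta]$ such that the sequence $s_0=\sqrt{\beta-\lambda}$, $s_j=y_j\varphi(s_{j-1})$ satisfies $\alpha<s_J^2<\beta$.

***Proof of Lemma* 6.** Normalize $\alpha=1$, so that $\beta>\kappa(\lambda)>\lambda$. Note that $\beta\varphi(s_0)=s_0$. If $\beta>1+\lambda$, take $J=1$ and $y_1=\beta$.

Otherwise $\lambda<1$ and $s_0\le1$. The attainable values of $s_J$, over all $J$, form an interval containing $s_0$. Its closure is invariant under $x\mapsto y\varphi(x)$ for $y\in[1,\beta]$. It suffices to show that this interval extends above $1$.

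Suppose that its closure is $[l,h]$ with $h\le1$. Since $\beta>\kappa(\lambda)\ge2\sqrt\lambda$, we have $h\ge s_0>\sqrt\lambda$. If $l\le\sqrt\lambda$, then $h\ge\beta\varphi(\sqrt\lambda)>1$, a contradiction. So $\varphi(h)\ge l>\sqrt\lambda$. Invariance gives $h\ge\beta\varphi(\varphi(h))$, that is,

$$\beta\le B(h):=\frac{h}{\varphi(\varphi(h))}=\frac{h^2}{h^2+\lambda}+\lambda(h^2+\lambda).$$

The function $B$ is increasing. If $\lambda\le\mu_0$, then $\beta\le B(1)=\kappa(\lambda)$, a contradiction. If $\lambda>\mu_0$, then $\varphi(1)<\sqrt\lambda<\varphi(h)$, so $\varphi(h_0)=\sqrt\lambda$ for some $h_0\in(h,1)$. Then $\beta\le B(h_0)=2\sqrt\lambda\,h_0<\kappa(\lambda)$, again a contradiction. ■

***Proposition* 2.** If $0<\lambda<\lambda_c(\alpha,\beta)$, there are $s>0$ with $\alpha<s^2<\beta$ and a gadget with entries in $[\alpha,\beta]$, one row terminal and one column terminal, such that $\mathcal S=\{(sw,sw):w\in\mathbb S\}$.

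***Proof of Proposition* 2.** Take the sequence from Lemma 6 and a large integer $R$. For $0\le j\le J$, create layers $U_j$ and $U_j'$ of $R^{J-j}$ nodes each. For even $j$, $U_j$ consists of rows and $U'_j$ of columns. For odd $j$, the roles are reversed. Join $U_0$ completely to $U_0'$ with entries $\beta$. Join $U_{j-1}$ completely to $U_j$, and $U'_{j-1}$ completely to $U'_j$, with entries $y_j$. The terminals are the single nodes of $U_J$ and $U'_J$.

Assign the scalar $\sigma_j$ to $U_j\cup U'_j$, and put $e(y,\sigma,\sigma')=y\sigma'-\sigma(\sigma'^2+\lambda)$. This one-dimensional model is stationary if

$$\begin{aligned}e(\beta,\sigma_0,\sigma_0)+R^{-1}e(y_1,\sigma_0,\sigma_1)&=0,\\ e(y_j,\sigma_j,\sigma_{j-1})+R^{-2}e(y_{j+1},\sigma_j,\sigma_{j+1})&=0\qquad(1\le j<J),\\ e(y_J,\sigma_J,\sigma_{J-1})&=0.\end{aligned}$$

At $R^{-1}=0$, the system is solved by $\sigma_j=s_j$. Its Jacobian there is triangular, with diagonal entries $-2s_0^2$ and $-(s_{j-1}^2+\lambda)$. The residuals there are

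$$\beta-s_0^2=\lambda>0,\qquad y_j-s_{j-1}s_j=\frac{y_j\lambda}{s_{j-1}^2+\lambda}>0.$$

By the implicit function theorem, for large $R$ there is a positive solution with positive residuals and $\alpha<\sigma_J^2<\beta$.

Apply Lemma 1 to this solution. The pattern is connected, so the minimizers of $F_d$ are exactly the models that assign $\sigma_jw$ to layer $j$, for one common $w\in\mathbb S$. Take $s=\sigma_J$. ■

**2) Small angles encode colorings.**

***Proof of Theorem* 4.** Take $s$ from Proposition 2. Choose an integer $k\ge3$ such that $\vartheta=\pi/(2k)$ satisfies $s^2\cos2\vartheta\ge\alpha$. A *spherical instance* is a graph with targets $c_{ij}\in\{1,\cos\vartheta,\cos2\vartheta\}$ on its edges, and with objective

$$\sum_{ij}\big(c_{ij}-\langle w_i,w_j\rangle\big)^2,\qquad w_i\in\mathbb S.$$

We first reduce coloring to spherical instances.

Consider a chain $w_0,\dots,w_k$ with target $\cos\vartheta$ on the pairs $(i,i+1)$ and target $\cos2\vartheta$ on the pairs $(i,i+2)$. If its cost is zero, expanding the square gives

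$$\|w_{i-1}+w_{i+1}-2\cos\vartheta\,w_i\|^2=0.$$

By induction, $\langle w_0,w_i\rangle=\cos i\vartheta$, so $w_0\perp w_k$. Conversely, for orthogonal $w_0,w_k\in\mathbb S$, the vectors $w_i=\cos(i\vartheta)w_0+\sin(i\vartheta)w_k$ lie in $\mathbb S$ and have cost zero.

A *frame* is a gadget with $d$ terminals, each pair of which is joined by such a chain. Orthogonal non-negative vectors have disjoint supports. So the zero set of a frame consists of the orderings of the standard basis.

Given $\mathcal G$, use one frame variable for each vertex and one for each edge. For an edge $\{i,j\}$, link the first terminal of its frame to the first terminal of $i$, and its second terminal to the first terminal of $j$. Both links have target $1$. On the zero sets, a link costs $0$ if its vectors agree and $1$ otherwise. Hence $\min f|_{\mathcal S}=\chi_d(\mathcal G)$. By Lemma 5(a), we obtain a spherical instance with $\Theta(|E|)$ edges whose optimum is within $2\tau|E|$ of $\chi_d(\mathcal G)$.

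Next, replace each vertex of the spherical instance by a variable of Proposition 2. For each edge $ij$, put the known entry $s^2c_{ij}\in[\alpha,\beta]$ between the row terminal of $i$ and the column terminal of $j$. On $\mathcal S\times\mathcal S$, this link costs

$$\lambda s^2+\frac{s^4}2\big(c_{ij}-\langle w_i,w_j\rangle\big)^2.$$

Apply Lemma 5(a) again, with a tolerance chosen after the first application. For any prescribed $\tau'>0$, this gives a matrix with $|\Lambda|,|M|,|N|=\Theta(|E|)$ and

$$\Big|F_d^*-C|E|-\frac{s^4}2\chi_d(\mathcal G)\Big|\le\tau'|E|,$$

where $C$ does not depend on $\mathcal G$.

The entries come from a fixed finite list. They can be replaced by nearby rationals in $[\alpha,\beta]$, because $\sqrt{2F_d^*}$ is 1-Lipschitz in the Euclidean norm of the data and is $O(\sqrt{|\Lambda|})$. The constant $C$ can be rounded as well. This proves Definition 1(a).

For part (b), join two frames by one link with target $1$. Their zero sets are finite, so a configuration that violates the link is a strict local minimizer of $f|_{\mathcal S}$ that is not global. Apply Lemma 5(b) twice, once for each reduction, and then Lemma 5(c). ■

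## V. Discussions

### A. Local or Global Convergence

For $d\ge2$ and ratings in $[1,5]$, the threshold is $\lambda_c=4$. The tuned values reported in [1] are at most $0.18$, far inside the hard range for such ratings. This is a worst-case statement and says nothing about a particular dataset.

Theorems 2 and 4 also show what a global guarantee costs. For $d\ge2$, unless P = NP, an efficient guarantee on all patterns exists only when $\lambda$ is so large that an optimal model predicts nothing above the smallest rating.

If zeros are allowed, Theorem 4 with a small $\alpha$ gives hardness for every $d\ge2$ and $\lambda<\beta$. For $\lambda\ge\beta$, the zero model is optimal. The threshold for $d\ge2$ and entries in $[0,\beta]$ is therefore $\beta$.

### B. Why Dimension One Is Different

For entries in $[0,\beta]$ and $\beta/2\le\lambda<\beta$, dimension one is tractable while every higher dimension is hard. A hidden convexity explains this. Write one term of (1) in the variables $\log(\lambda+a^2)$ and $\log(\lambda+x^2)$. On $(0,\sqrt\lambda]^2$, its Hessian has a positive diagonal, and its determinant is a positive multiple of

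$$y\big(\lambda(a^2+x^2)+2a^2x^2-yax\big).$$

This is non-negative whenever $0\le y\le2\lambda$.

For $d=1$, taking absolute values of signed LFs does not increase (1). Theorems 1 and 3 therefore also give the threshold for rank-one alternating least squares with the weighted regularization of [3], run from a positive start.

### C. Remaining Questions

The convergence theorems cover the alternating order and the model without linear biases. For $d\ge2$, the rate is proved from the constant start only, and arbitrary positive starts are not covered when $\lambda_c\le\lambda<\mu_0\alpha$. For $d=1$ and $\alpha>0$, we obtain the sufficient condition $\lambda\ge\min\{\beta/2,\lambda_c\}$ but not the exact threshold.

## VI. Conclusions

We have determined when the KKT guarantee for SLF-NMU can be improved to global optimality on every pattern. The threshold is $\beta/2$ for $d=1$ and entries in $[0,\beta]$, and $\lambda_c(\alpha,\beta)$ for $d\ge2$ and entries in $[\alpha,\beta]$ with $\alpha>0$. At or above it, alternating SLF-NMU from a constant start approaches the optimum at a rate independent of the size and pattern of the matrix. Below it, the optimum is NP-hard to estimate within some constant per known entry. Finding the corresponding threshold for the model with linear biases is a natural next step.
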